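# Flexible dimension reduction with a smooth link: the root-n threshold and the minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flexible dimension reduction seeks a few linear combinations of marginally transformed predictors. Wang & Zhu (2018) obtained root-$n$ consistency for the resulting subspace when the transformations lie in a known finite-dimensional space whose whole basis satisfies a linearity condition. We remove both requirements. In their place we assume a sufficiently smooth link, a copula density bounded away from zero and infinity, and nondegeneracy conditions that identify the transformations. Let the transformations and the copula density have Hölder exponents $s$ and $\gamma$, and let $\kappa=\min(2s,s+\gamma)$. We show that the subspace is root-$n$ estimable if $\kappa>1/2$, and is not if $\kappa<1/2$. For infinitely differentiable links, the minimax exponent is $\min(1/2,2s,s+\gamma)$. The transformations need not be monotone, and the predictors may have any continuous marginal distributions.

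*Key words:* Minimax rate; Moment matching; Predictor transformation; Sufficient dimension reduction.

## 1 Introduction

Transforming the predictors one at a time can lower the dimension of a regression while keeping each predictor interpretable. For a response $Y$ and predictors $X=(X_1,\ldots,X_p)^\top$, this idea leads to the model
$$Y=G(B_0^\top f_0,\epsilon),\tag{1.1}$$
where the $j$-th component of $f_0$ is a function of $X_j$ with mean zero and variance one, $B_0$ is a $p\times d_0$ matrix, and $\epsilon$ is independent of $X$. All of $G$, $f_0$ and $B_0$ are unknown. The target is $\mathrm{span}(B_0)$, up to the signs of the transformations.

Wang et al. (2014) introduced this framework for monotone transformations. Their version of sliced inverse regression (Li 1991) takes $f_0$ to be Gaussian. Closest to the present work is Wang & Zhu (2018), who estimate $f_0$ by optimal scoring. Their Theorem 2.1 gives root-$n$ consistency under three assumptions: each $f_{0j}$ is a linear combination of a known finite vector $g_j$ of functions, the envelope; $E(g_j\mid B_0^\top f_0)$ is linear for all $j$; and a coverage condition holds. They leave the general case open. The linearity condition is severe, because it concerns the whole envelope. For instance, if $X_1$ and $X_2$ are independent and uniform on $[0,1]$, then $E(X_1^2\mid X_1+X_2=u)=u^2/3$ for $u\le1$.

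For untransformed predictors, Li & Dong (2009) and Ma & Zhu (2013) avoid the linearity condition. For $d_0=1$, Horowitz & Mammen (2007) estimate an additive model with unknown link at the one-dimensional nonparametric rate. Lian & Wang (2016) study an additive kernel version of sliced inverse regression, and Choi et al. (2026) obtain rates approaching $n^{-1/3}$ for generalized sliced inverse regression. These nonparametric rates concern functions. They do not say whether the finite-dimensional parameter $\mathrm{span}(B_0)$ can still be estimated at the parametric rate.

In this paper we answer that question for smooth links. Suppose that, on the rank scale, the transformations are $s$-Hölder and the predictor density is $\gamma$-Hölder. Under the conditions of Section 2.1, root-$n$ estimation is possible if
$$s>1/4\quad\text{and}\quad s+\gamma>1/2,$$
and impossible if either inequality is strictly reversed. In particular, $s>1/2$ suffices with no continuity of the density. Below the threshold our upper and lower bounds agree up to a power of $n$ that is arbitrarily small when the link is smooth enough. To our knowledge, neither bound was previously available.

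Our assumptions do not contain those of Wang & Zhu (2018), and our estimator is different from theirs. We need link smoothness, bounds on the copula density, and nondegeneracy conditions. The last exclude, among other cases, a coordinate axis lying in $\mathrm{span}(B_0)$.

Several of our tools come from functional estimation. The threshold $1/4$ goes back to Bickel & Ritov (1988), and thresholds involving a sum of two smoothness indices appear in Robins et al. (2009). Combining undersmoothed fits from separate subsamples is an idea of Newey & Robins (2018); see also McClean et al. (2024). Moment matching gives lower bounds for variance estimation in Wang et al. (2008) and, under a rough random design, in Aronow & Lopatto (2026). What we add is a stability inequality for nondifferentiable transformations, a second-order correction for the nonlinear model (1.1), and a lower-bound construction that uses the linear dependence among the rows of $B_0$.

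## 2 Methodology

### 2.1 The transformed subspace

We observe $n$ independent copies of $(X,Y)$, with $p$ fixed. Let $\phi(Y)$ be the vector of indicators of $K$ fixed slices. Let $F_j$ be the distribution function of $X_j$, and put $R_j=F_j(X_j)$. We regard $f_{0j}$ as a function of $R_j\in[0,1]$. Then (1.1) gives
$$E\{\phi(Y)\mid X\}=\mu_0\{B_0^\top f_0(R)\}\tag{2.1}$$
for a function $\mu_0$, which we call the link.

For $\theta=(\mu,B,f)$, let $b_j^\top$ be the $j$-th row of $B$, and write
$$M(z)=\mu(B^\top z),\qquad m_\theta(t)=M\{f_1(t_1),\ldots,f_p(t_p)\}.$$
Call $j$ active if $b_j\neq0$. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm on a unit cube. Fix $s\in(0,1]$, $\gamma\in[0,1]$, an integer $\nu\ge4$, and $L\ge2$.

**(C1)** Each $F_j$ is continuous. The density $c$ of $R$ satisfies $1/L\le c\le L$ and $|c(t)-c(t')|\le L|t-t'|^\gamma$. For $\gamma=0$ this requires no continuity.

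**(C2)** $B^\top B=I_d$ for some $d\ge1$. For each active $j$,
$$1/L\le|b_j|^2\le1-1/L,\quad \int f_j=0,\quad\int f_j^2=1,\quad|f_j(t)-f_j(t')|\le L|t-t'|^s.$$
The link $\mu:\mathbb R^d\to\mathbb R^K$ and its partial derivatives of order less than $\nu$ are $L$-Lipschitz, and $|\mu(0)|\le L$.

**(C3)** Consider the active coordinates only. There are compact intervals $J_j$ of length at least $1/L$ such that, for $U$ uniform on $[0,1]$, the law of $f_j(U)$ dominates $L^{-1}$ times Lebesgue measure on the $1/L$-neighborhood of $J_j$. With $J=\prod_jJ_j$ and $J_{-j}=\prod_{l\ne j}J_l$:

(a) for all $\xi_j\in L^2(J_j)$,
$$\int_J\Big|\sum_j\xi_j(z_j)\,\partial_jM(z)\Big|^2dz\ge\frac1L\int_J\Big|\sum_j\xi_j(z_j)\,b_j\Big|^2dz;$$

(b) $\int_{J_{-j}}|\partial_jM(z)|^2dz_{-j}\ge1/L$ for each $j$ and each $z_j$ in the range of $f_j$.

Let $\Theta(L)$ be the set of all $\theta$, of any dimension $d$, satisfying (C2) and (C3). Let $\mathcal P(s,\gamma,\nu,L)$ be the set of laws satisfying (C1) and (2.1) with $\theta_0\in\Theta(L)$.

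The inequality $|b_j|<1$ says that the $j$-th coordinate axis is not in $\mathrm{span}(B)$. Without it, $f_j$ cannot be separated from the link; see Remark 2.3 of Wang & Zhu (2018). Condition (C3) takes the place of the coverage condition. In Section 3 we verify it in examples and show that part (a) cannot be dropped.

**Remark 2.1.** Let $\psi_j$ be increasing bijections of $[0,1]$ with difference quotients in $[1/4,4]$. If $\theta\in\Theta(L)$, then $m_\theta\circ\psi=m_{\theta'}$ for some $\theta'\in\Theta(L')$, where $L'$ depends only on $(p,K,\nu,L)$. To see this, standardize $f_j\circ\psi_j$, whose standard deviation $\sigma_j$ lies in $[1/2,2]$. Then orthonormalize $\mathrm{diag}(\sigma_j)B$ and compose $\mu$ with the compensating affine map. These affine maps and their inverses have bounded coefficients, so only the constants in (C2) and (C3) change.

**Proposition 2.1.** *There are $c,C>0$ with the following property. If $\theta,\tilde\theta\in\Theta(L)$ and $\|m_\theta-m_{\tilde\theta}\|_2\le c$, then they have the same dimension and active set. After sign changes of the pairs $(f_j,b_j)$ and an orthogonal change of the index coordinates of $\theta$,*
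$$\|(\mu-\tilde\mu)(\tilde B^\top\tilde f)\|_2+|B-\tilde B|+\sum_{j\ \mathrm{active}}\|f_j-\tilde f_j\|_2\le C\|m_\theta-m_{\tilde\theta}\|_2.$$

Thus the subspace is identifiable up to signs. With $P(B)$ denoting the projection onto $\mathrm{span}(B)$, we use the loss
$$\ell(\hat B,B_0)=\min_\Gamma|P(\hat B)-P(\Gamma B_0)|,$$
where $\Gamma$ ranges over diagonal matrices with entries $\pm1$.

### 2.2 Algorithm

Fix $0<\eta\le s$, and put
$$k=\lfloor n^{1-\eta/3}\rfloor,\qquad D=\lceil n^{1/\nu}\rceil,\qquad c_1=s^2/\{2(2s+p)^2\}.$$
Split the sample into $\lceil1/c_1\rceil+6$ folds of equal size, discarding any remainder. Every use of data below takes a new fold.

1. **Binning.** Cut each predictor into $k$ bins at its empirical quantiles. Set $\bar T_j=(i-1/2)/k$ when $X_j$ falls in its $i$-th bin.

2. **Initialization.** Let $\tilde\theta$ minimize $\sum_i|\phi(Y_i)-m_\theta(\bar T_i)|^2$ over $\Theta(L')$. Its dimension $\hat d$ and its active set are our estimates of these quantities. Retain only the active predictors.

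   Let $\bar f_j$ be the step function obtained by averaging $\tilde f_j$ over the $k$ equal subintervals of $[0,1]$. Let $V$ be the linear space of triples $v=(h,\Delta,\delta)$ in which $h:\mathbb R^{\hat d}\to\mathbb R^K$ is a polynomial of degree at most $D$, $\tilde B^\top\Delta=0$, and each $\delta_j$ is a step function on these subintervals orthogonal to $1$ and $\bar f_j$. Define
$$m_v(t)=(\tilde\mu+h)\{(\tilde B+\Delta)^\top(\bar f+\delta)(t)\}.$$
   Let $A_t$ be the first derivative of $v\mapsto m_v(t)$ at the current $v$, and let $Q_t$ be half its second derivative. For a fold and vectors $y_i$, let $Sy$ minimize $\sum_i|y_i-A_{\bar T_i}u|^2$ over $u\in V$.

3. **Iteration.** Starting at $v=0$, perform $\lceil1/c_1\rceil$ updates
$$v\leftarrow\mathcal A\,[v+S\{\phi(Y)-m_v\}].$$
   Here $\mathcal A$ averages each $\delta_j$ over blocks of consecutive subintervals, with block lengths of order $n^{-1/(2s+1)}$, and then removes its projection on $1$ and $\bar f_j$.

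4. **Correction.** Keeping $v$ fixed, compute on three separate folds
$$u_a=S_a\{\phi(Y)-m_v\}\quad(a=1,2),\qquad u_3=S_3\{\phi(Y)-m_v-Q(u_1,u_2)\}.$$

5. **Standardization.** Write $v=(h_v,\Delta_v,\delta_v)$, $u_a=(h_a,\Delta_a,\delta_a)$ and $f_v=\bar f+\delta_v$. With $\mathrm{cov}_n$ the sample covariance on the last fold, set
$$\hat\sigma_j^2=\mathrm{cov}_n(f_{vj},f_{vj}+2\delta_{3j})+\mathrm{cov}_n(\delta_{1j},\delta_{2j}),\qquad\hat B=\mathrm{diag}(\hat\sigma_j)(\tilde B+\Delta_v+\Delta_3).$$

Inactive rows of $\hat B$ are zero. If a step is undefined, the output is arbitrary.

### 2.3 Theoretical properties

Recall that $\kappa=\min(2s,s+\gamma)$.

**Theorem 2.1.** *Let $0<\eta\le s$. There is a finite $\nu_0=\nu_0(p,s,\eta)$ such that, for $\nu\ge\nu_0$ and every $L$, the following holds uniformly over $\mathcal P(s,\gamma,\nu,L)$. The dimension and the active set are recovered with probability tending to one, and*
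$$\ell(\hat B,B_0)=O_P(n^{-1/2}+n^{-\kappa+\eta}).$$
*In particular, $\mathrm{span}(\hat B)$ is root-$n$ consistent up to signs if $\kappa>1/2$ and $\eta\le\kappa-1/2$.*

**Theorem 2.2.** *Let $1\le d<\min(p,K)$. There is $L_0=L_0(p,K)$ such that the following holds for $L\ge L_0$ and every $\nu$. Let $\mathcal P_d$ consist of the members of $\mathcal P(s,\gamma,\nu,L)$ that satisfy (1.1) with $d_0=d$. If $\kappa<1/2$, then for every $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat B}\ \sup_{\mathcal P_d}\ \Pr\{\ell(\hat B,B_0)\ge n^{-\kappa-\eta}\}\ge1/2,$$
*where the infimum is over all estimators. For any $\kappa$, no estimator has loss $o_P(n^{-1/2})$ uniformly over $\mathcal P_d$.*

Hence, on any class $\bigcap_\nu\mathcal P(s,\gamma,\nu,L_\nu)$ of infinitely differentiable links with $L_\nu\ge L_0$, the minimax exponent is exactly $\min(1/2,2s,s+\gamma)$.

When an envelope is available, we also recover the conclusion of Wang & Zhu (2018) about its coefficients, without the linearity condition.

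**Corollary 2.1.** *Under the conditions for root-$n$ consistency in Theorem 2.1, suppose that $j$ is active and $f_{0j}=c_{0j}^\top(g_j-Eg_j)$. Here $g_j$ is a known finite vector of functions of $X_j$, $s$-Hölder on the rank scale, with nonsingular covariance matrix. Then*
$$\hat c_j=\hat\sigma_j^{-1}\,\mathrm{cov}_n(g_j,g_j)^{-1}\mathrm{cov}_n(g_j,f_{vj}+\delta_{3j})$$
*satisfies $\min_\pm|\hat c_j\pm c_{0j}|=O_P(n^{-1/2})$.*

**Remark 2.2.** At $\kappa=1/2$ we obtain the exponent $1/2$, but do not decide whether the exact root-$n$ rate is attainable. The lower bound uses the fact that the marginal distributions are unknown. We have not optimized $\nu_0$. The estimator uses $(s,\nu,L)$ but not $\gamma$. Its Step 2 is nonconvex, and we make no claim about computation.

## 3 Examples

The domination requirement in (C3) holds whenever $f_j$ is Lipschitz and nonconstant on some subinterval. If also $|b_j|<1$, the set $\{B^\top z:z_{-j}\in J_{-j}\}$ has interior points for each $z_j$. By continuity and compactness, (C3b) then holds for large $L$, provided $(\nabla\mu)b_j$ vanishes on no open set. It remains to discuss (C3a).

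**Example 3.1.** Suppose the $K\times d$ Jacobian $\nabla\mu$ has rank $d$ on a dense set. For $d=1$ this means only that $\mu$ is constant on no interval. Choose $J$ so that the least singular value of $\nabla\mu$ is bounded below on $B^\top J$. Since $\partial_jM=(\nabla\mu)b_j$, (C3a) follows.

**Example 3.2.** Full rank is not needed. Take the link in Examples 3.1–3.3 of Wang & Zhu (2018), now with bounded transformed predictors $z_j$:
$$Y=(z_1+z_2)/H(z_3+z_4)+0.5\epsilon,\qquad H(u)=(u+1.5)^2+0.5.$$
Let $\epsilon$ be standard normal, and use $K\ge2$ intervals as slices. The Jacobian has rank one.

The quadratic form on the left of (C3a) is given by a multiplication operator, bounded below by (C3b), plus a Hilbert–Schmidt operator. It is therefore bounded below on the orthogonal complement of its null space. A null vector satisfies
$$\frac{\xi_1+\xi_2}{z_1+z_2}=(\xi_3+\xi_4)\frac{H'}{H}(z_3+z_4),$$
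so both sides are constant. A nonzero constant would force $H/H'$ to be affine on an interval, which it is not. Hence $\sum_j\xi_jb_j=0$ on the null space, and (C3a) holds for large $L$.

**Example 3.3.** Let $X_1,X_2,X_3$ be independent and uniform on $[1,2]$, $[3,4]$ and $[5,6]$, and let $Y=(X_1-X_3)/(X_2-X_3)+\epsilon$. Both the contrasts of the $X_j$ and the contrasts of the $\log X_j$ give two-dimensional sufficient reductions. After standardization, the two planes have normal vectors $(1,1,1)$ and $\{1/\mathrm{sd}(\log X_j)\}_{j=1}^3$, which are not proportional. Without (C3a), therefore, the subspace need not be identifiable.

## 4 Appendix

We write $a\lesssim b$ for $a\le Cb$, with $C$ independent of $n$ and uniform over the class. We use four standard results.

* A polynomial $h$ of degree at most $D$ satisfies $\sup|\nabla h|\le4D^2w^{-1}\sup|h|$ on a compact convex set of minimal width $w>0$ (Wilhelmsen 1974).
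* A function on a cube whose derivatives of order less than $\nu$ are Lipschitz is uniformly within $CD^{-\nu}$ of such a polynomial (Jackson's theorem).
* A bounded $s$-Hölder ball on $[0,1]^p$ has uniform metric entropy $O(x^{-p/s})$ at radius $x$ (van der Vaart & Wellner 1996, Theorem 2.7.1).
* Let $\hat\Sigma$ average $m$ independent copies of a positive semidefinite $q\times q$ matrix with norm at most $\Lambda$ and mean $\Sigma$. Then $\Pr(\|\hat\Sigma-\Sigma\|>x)\le2q\exp[-mx^2/\{2\Lambda(\|\Sigma\|+x/3)\}]$ (Tropp 2012).

### 4.1 Identifiability and stability

Inactive coordinates are omitted from sums and products.

**Lemma 4.1.** *Let $\theta\in\Theta(L)$. For continuous $h$, a matrix $\Delta$, and bounded measurable $\delta_j$, put*
$$F(t)=h\{B^\top f(t)\}+\nabla\mu\{B^\top f(t)\}\{\Delta^\top f(t)+B^\top\delta(t)\}.$$
*Then*
$$\|h(B^\top f)\|_2+|\Delta|+\sum_j\|\delta_j\|_2\lesssim\|F\|_2+|B^\top\Delta|+\sum_j\Big(\Big|\int\delta_j\Big|+\Big|\int\delta_jf_j\Big|\Big).$$

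*Proof.* Take conditional expectations under Lebesgue measure. Let $\bar\delta_j(z)=E(\delta_j\mid f_j=z)$. Then
$$\bar F(z)=E(F\mid f=z)=h(B^\top z)+\nabla\mu(B^\top z)\Big\{\Delta^\top z+\sum_lb_l\bar\delta_l(z_l)\Big\}.$$
By (C3), the $L^2$ norm of $\bar F$ on the product of the enlarged intervals is $\lesssim\|F\|_2$.

Let $B^\top a=0$, $|a|\le\sqrt L$ and $|y|\le y_0=1/(2L^2)$. In $\bar F(z+ya)-\bar F(z)$ the function $h$ cancels, leaving $\nabla\mu(B^\top z)W(z)$, where
$$W(z)=y\Delta^\top a+\sum_lb_l\{\bar\delta_l(z_l+ya_l)-\bar\delta_l(z_l)\}.$$
The vector $y\Delta^\top a$ is a linear combination of the $b_l$, so (C3a) gives
$$\|W\|_{L^2(J)}\lesssim\|F\|_2.\tag{4.1}$$

Fix $j$. Since $|b_j|^2\le1-1/L$, we can choose such an $a$ with $a_j=1$. Let $\lambda(y)$ be the average of $\bar\delta_j(\cdot+y)-\bar\delta_j$ over $J_j$, and let $W_0$ be the average of $W$ over $z_j\in J_j$. The bound (4.1) also holds for $W_0$ and $W-W_0$. Thus
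$$\|W_0\|_{L^2(J_{-j})}+\|\bar\delta_j(\cdot+y)-\bar\delta_j-\lambda(y)\|_{L^2(J_j)}\lesssim\|F\|_2.\tag{4.2}$$

Let $\omega$ be a fixed smooth density supported in $(-y_0,y_0)$, and put $\varphi=\int\bar\delta_j(\cdot+y)\omega(y)dy$. Integrating against $\omega$ and $\omega'$, we see from (4.2) that $\varphi-\bar\delta_j$ and $\varphi'$ are each within $C\|F\|_2$ of a constant in $L^2(J_j)$. Hence $\bar\delta_j$ is within $C\|F\|_2$ of an affine function, of slope $\beta$ say. Restricting (4.2) to $J_j\cap(J_j-y)$ now gives $|\lambda(y)-\beta y|\lesssim\|F\|_2$ for $|y|\le y_0$.

Next let $F_{(j)}(t,z_{-j})$ be the conditional expectation of $F$ given $t_j=t$ and $f_{-j}=z_{-j}$. Let $N(t)$ be the $L^2$ norm of $F$ with $t_j=t$ held fixed. If $y=f_j(t')-f_j(t)$ satisfies $|y|\le y_0$, then
$$F_{(j)}(t',z_{-j}+ya_{-j})-F_{(j)}(t,z_{-j})=\partial_jM\cdot\{\delta_j(t')-\delta_j(t)-\lambda(y)\}+(\nabla\mu)W_0,$$
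with the derivatives evaluated at $z_j=f_j(t)$. Take norms in $L^2(J_{-j})$ and use (C3b). For $\chi=\delta_j-\beta f_j$ we obtain
$$|\chi(t')-\chi(t)|\lesssim N(t)+N(t')+\|F\|_2.$$

By Hölder continuity, this holds whenever $t$ and $t'$ lie in the same or adjacent members of a fixed finite partition of $[0,1]$ into equal intervals. Squaring and integrating over these pairs shows that $\chi$ is within $C\|F\|_2$ of a constant. So $\delta_j$ is within $C\|F\|_2$ of the span of the orthonormal functions $1$ and $f_j$. This proves the bound for $\|\delta_j\|_2$.

Finally, (4.1) with $y=y_0$ bounds $|\Delta^\top a|$ for every unit $a\in\ker B^\top$. Together with $|B^\top\Delta|$, this bounds $|\Delta|$. The bound for $h$ follows from the triangle inequality. ∎

**Proof of Proposition 2.1.** First suppose that $m_\theta=m_{\tilde\theta}$. For active $j$, consider the curve
$$\mathcal C(z)=M\{z,f_{-j}(\cdot)\}\in L^2([0,1]^{p-1};\mathbb R^K).$$
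Its derivative is Lipschitz and, by (C3), is bounded away from zero on the range of $f_j$. Thus $m_\theta$ depends on $t_j$ exactly when $j$ is active, and the active sets agree. Moreover, there is $c_0>0$ such that $\mathcal C(z)\neq\mathcal C(z')$ for points of this range with $0<|z-z'|<c_0$. With the analogous curve for $\tilde\theta$, we have $\mathcal C\circ f_j=\tilde{\mathcal C}\circ\tilde f_j$.

Call $t<t'$ a bad pair if $\tilde f_j(t)=\tilde f_j(t')$ but $f_j(t)\ne f_j(t')$. Such a pair has $|f_j(t)-f_j(t')|\ge c_0$, so the bad pairs form a compact set. If it is nonempty, choose a pair with $t'-t$ minimal. Then $\tilde f_j$ does not take the value $\tilde f_j(t)$ in $(t,t')$, since this would produce a shorter bad pair. Say $\tilde f_j>\tilde f_j(t)$ there. For small $y>0$, minimality forces $f_j$ to agree at the first and last points of $[t,t']$ where $\tilde f_j=\tilde f_j(t)+y$. As $y\downarrow0$ these points tend to $t$ and $t'$, a contradiction.

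By symmetry and compactness, $f_j=\tau_j\circ\tilde f_j$ for a homeomorphism $\tau_j$ between the ranges. Since $\mathcal C\circ\tau_j=\tilde{\mathcal C}$ and both curves have nonzero derivatives, $\tau_j$ is a $C^1$ diffeomorphism. Put $\xi_j=\tau_j'\circ\tau_j^{-1}$. Differentiating $M\circ\tau=\tilde M$ along $a\in\ker\tilde B^\top$ gives
$$\sum_ja_j\xi_j(z_j)\partial_jM(z)=0\tag{4.3}$$
on the product of the ranges of the $f_j$.

By (C3a), $\sum_ja_j\xi_j(z_j)b_j=0$ on $J$. For each $j$ some such $a$ has $a_j\ne0$, so $\xi_j$ equals a nonzero constant $\xi_j^0$ on $J_j$. It follows that $\mathrm{diag}(\xi_j^0)\ker\tilde B^\top\subseteq\ker B^\top$. For arbitrary $z_j$ in the range and $z_{-j}\in J_{-j}$, (4.3) now reads $a_j\{\xi_j(z_j)-\xi_j^0\}\partial_jM(z)=0$. By (C3b), $\xi_j\equiv\xi_j^0$. Thus $\tau_j$ is affine, and the standardization gives $f_j=\pm\tilde f_j$. By symmetry, the inclusion of kernels is an equality. After sign changes and an orthogonal transformation, therefore, $f=\tilde f$, $B=\tilde B$, and $\mu=\tilde\mu$ on the convex body $B^\top f([0,1]^p)$.

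Now suppose that the proposition fails along a sequence of pairs with $\|m_\theta-m_{\tilde\theta}\|_2\to0$. Pass to a subsequence with fixed dimensions and active sets, along which the matrices and the intervals in (C3) converge, the transformations converge uniformly, and the links converge in $C^1$ on compact sets. Conditions (C2) and (C3) pass to the limit; for (C3a), it suffices to test continuous $\xi_j$. By the first part, the two limits are equivalent. In particular the dimensions and active sets agree.

After alignment, $\Delta=B-\tilde B$ and $\delta=f-\tilde f$ tend to zero uniformly, as does $\nabla(\mu-\tilde\mu)$ on the range of $\tilde B^\top\tilde f$. A further rotation, tending to the identity, makes $\tilde B^\top B$ symmetric. The normalizations then give
$$\tilde B^\top\Delta=-\Delta^\top\Delta/2,\qquad\int\delta_j=0,\qquad\int\delta_j\tilde f_j=-\|\delta_j\|_2^2/2.$$
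Let $F$ be as in Lemma 4.1 at $\tilde\theta$, with $h=\mu-\tilde\mu$. Taylor's formula gives
$$|m_\theta(t)-m_{\tilde\theta}(t)-F(t)|\le o(1)\{|\Delta|+|\delta(t)|\}.$$
Apply Lemma 4.1 and absorb the terms of smaller order. This yields the asserted inequality along the subsequence, a contradiction. ∎

### 4.2 The upper bound

Put
$$e_n=n^{-s/(2s+1)},\qquad r_n=k^{-\kappa}+n^{-1},\qquad\rho_n=n^{-1/2}+n^{-\kappa+\eta}.$$
Since $\eta\le s$, we have $r_n\lesssim k^{-s}\lesssim e_n$. Write $a\preceq b$ if $a\lesssim D^qb$ for an exponent $q$ depending only on $(p,s,\eta)$. Finitely many such exponents occur. By choosing $\nu_0$ large, we can therefore make all these factors smaller than any prescribed positive power of $n$. Each fold is analyzed conditionally on the preceding ones.

By binomial tail bounds, with probability tending to one, every bin in Step 1 has probability between $1/(2k)$ and $2/k$. Let $\psi_j$ map the $i$-th equal subinterval of $[0,1]$ linearly onto the $i$-th bin on the rank scale. Set $T_j=\psi_j^{-1}(R_j)$. Then $T$ has density bounded above and below, and $\bar T$ is the center of its grid cell.

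On $V$, define
$$\|u\|^2=\|h(\tilde B^\top\tilde f)\|_2^2+|\Delta|^2+\sum_j\|\delta_j\|_2^2,\qquad|u|_t=\sup_Z|h|+|\Delta|+\sum_j|\delta_j(t_j)|,$$
where $Z=\tilde B^\top\tilde f([0,1]^p)$. Put $\|u\|_\infty=\sup_t|u|_t$. Inner products and adjoints refer to $\|\cdot\|$.

Let $f_j^\flat$ be the step function whose values are the bin averages of $f_{0j}$. By Hölder continuity,
$$\mathrm{var}\{f_j^\flat(T_j)\}=1+O(k^{-2s}).\tag{4.4}$$

**Lemma 4.2.** *With probability tending to one, Step 2 finds the dimension and the active set, and the following holds after sign changes of $\theta_0$. There is $v^*=(h^*,\Delta^*,\delta^*)\in V$ such that $\|v^*\|_\infty\le n^{-c_1}$ and*
$$|E\{\phi(Y)\mid\bar T\}-m_{v^*}(\bar T)|\lesssim r_n.\tag{4.5}$$
*Moreover, $\bar f_j+\delta_j^*=\alpha_j+\beta_jf_j^\flat$ for constants $\alpha_j$ and $\beta_j\asymp1$, and $\mathrm{diag}(\beta_j)(\tilde B+\Delta^*)$ spans $\mathrm{span}(B_0)$.*

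*Proof.* Given $\bar T$, the density of $R$ is uniform on its cell up to a factor $1+O(k^{-\gamma})$. Hence $f_{0j}(R_j)-f_j^\flat(T_j)$, which is $O(k^{-s})$, has conditional mean $O(k^{-s-\gamma})$. A second-order Taylor expansion gives
$$E\{\phi(Y)\mid\bar T\}=\mu_0\{B_0^\top f^\flat(\bar T)\}+O(k^{-s-\gamma}+k^{-2s}).\tag{4.6}$$

Let $\theta'\in\Theta(L')$ represent $m_{\theta_0}\circ\psi$, as in Remark 2.1. Replacing $\bar T$ by $T$ changes the average loss in Step 2 by $O(k^{-s})$. The entropy bound and Hoeffding's inequality show that this average is uniformly within $O_P(n^{-s/(2s+p)})$ of its expectation. Thus $\|m_{\tilde\theta}-m_{\theta'}\|_2^2=O_P(n^{-s/(2s+p)})$, and Proposition 2.1 applies.

A function $\varphi$ in a bounded $s$-Hölder ball on $[0,1]^p$ satisfies $\sup|\varphi|\lesssim\|\varphi\|_2^{2s/(2s+p)}$. After alignment, therefore,
$$\sup_Z|\mu'-\tilde\mu|+|B'-\tilde B|+\sum_j\sup|f_j'-\tilde f_j|=O_P(n^{-2c_1}).$$
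Here and in the rest of this proof, primes label the components of $\theta'$.

Let $f_j^*$ be $\lambda_j$ times the bin average of $f_j'$, with $\lambda_j$ chosen so that $\delta_j^*=f_j^*-\bar f_j$ is orthogonal to $\bar f_j$. Then $\int\delta_j^*=0$ and $\lambda_j=1+O_P(n^{-2c_1})$. Put $O=\tilde B^\top\mathrm{diag}(\lambda_j^{-1})B'$, and define
$$B^*=\mathrm{diag}(\lambda_j^{-1})B'O^{-1},\qquad\mu^*(x)=\mu'(O^\top x),\qquad\Delta^*=B^*-\tilde B.$$
Then $\tilde B^\top\Delta^*=0$ and $\mu^*(B^{*\top}f^*)=\mu_0(B_0^\top f^\flat)$. By Jackson's theorem, choose $h^*$ within $O(1/n)$ of $\mu^*-\tilde\mu$ on a fixed cube containing all index values. The assertions follow from this construction and (4.6). ∎

**Lemma 4.3.** *Let $\|v\|_\infty\le2n^{-c_1}$. For $r=1,2,3$, the derivatives with respect to $v$ satisfy*
$$|m_v^{(r)}(t)[u_1,\ldots,u_r]|\preceq\prod_i|u_i|_t.\tag{4.7}$$
*Let $\hat\Sigma$ be the average of $A_T^*A_T$ over a new fold. With probability tending to one, every bin has empirical mass $O(1/k)$, and for all $u$ and $y$,*
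$$\|\hat\Sigma^{-1}u\|\lesssim\|u\|,\qquad\|\hat\Sigma^{-1}u\|_\infty\preceq\|u\|_\infty,\qquad\|Sy\|_\infty\preceq\max_i|y_i|.\tag{4.8}$$

*Proof.* The convex set $Z$ contains a ball of fixed radius. By Wilhelmsen's inequality, $|h(\tilde B^\top\tilde f)|$ exceeds half its maximum on a set of volume $\gtrsim D^{-2p/s}$. Consequently,
$$\sup_Z|h|\preceq\|u\|,\qquad\int|u|_t^2dt\preceq\|u\|^2,\qquad\|u\|\lesssim\|u\|_\infty\preceq\sqrt k\,\|u\|.$$
The index in $m_v$ stays in a $Cn^{-c_1}$-neighborhood of $Z$. Apply Wilhelmsen's inequality on this neighborhood. Since $D^2n^{-c_1}\to0$, $|h|$ is at most $2\sup_Z|h|$ there, and the derivatives of $h$ up to order three are $\preceq\sup_Z|h|$. The chain rule gives (4.7).

The same bounds show that $|A_tu-F(t)|\preceq n^{-c_1}|u|_t$, where $F$ is the function in Lemma 4.1 at $\tilde\theta$. The terms other than $\|F\|_2$ on the right of that lemma vanish on $V$. Hence the eigenvalues of $\Sigma=E(A_T^*A_T)$ lie between two positive constants.

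Let $a_j(t)$ be the coefficient of $\delta_j(t_j)$ in $A_tu$. It equals $\partial_j\tilde M\{\tilde f(t)\}+o(1)$ uniformly. If $t_j$ lies in the subinterval $I$, the $\delta_j$ component of $A_t^*y$ is
$$a_j(t)^\top y\,\{k1_I-1-\bar f_j(t_j)\bar f_j/\|\bar f_j\|_2^2\}.\tag{4.9}$$
Its $h$ and $\Delta$ components are $\preceq|y|$ in both norms. Thus $\|A_t^*A_t\|\lesssim k$, and also $\dim V\lesssim k$. Tropp's inequality gives $\|\hat\Sigma-\Sigma\|\le n^{-\eta/7}$ with probability tending to one. This proves the first bound in (4.8). The bound on bin masses follows from binomial tail bounds.

By (4.9), averaging $A_t^*y$ under any probability measure with bin masses $O(1/k)$ gives an element of sup norm $\preceq\sup|y|$. So the third bound in (4.8) follows from the second. Also, $\Sigma$ and $\hat\Sigma$ have operator norms $\preceq1$ for $\|\cdot\|_\infty$.

Since $T$ has a bounded joint density, the $\delta_j$ component of $\Sigma u$ on $I$ differs from
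$$\delta_j(I)\,kE\{1(T_j\in I)|a_j(T)|^2\}$$
by a quantity $\preceq\|u\|$. The multiplier of $\delta_j(I)$ is bounded below by (C3). Since $\|u\|\lesssim\|\Sigma u\|_\infty$, we conclude that $\|u\|_\infty\preceq\|\Sigma u\|_\infty$.

Finally, with $H=\Sigma^{-1}(\Sigma-\hat\Sigma)$ and $N=\lceil4/\eta\rceil$,
$$\hat\Sigma^{-1}=\sum_{i=0}^{N-1}H^i\Sigma^{-1}+H^N\hat\Sigma^{-1}.$$
For $\|\cdot\|_\infty$, each term of the sum has operator norm $\preceq1$. The last term has operator norm $\preceq\sqrt k\,n^{-N\eta/7}\le1$. This proves the second bound. ∎

**Proof of Theorem 2.1.** Work on the events of Lemmas 4.2 and 4.3. Let $\zeta_i=\phi(Y_i)-E\{\phi(Y_i)\mid\bar T_i\}$. Given the binned predictors, these vectors are independent, centered and bounded. Let $\mathbb P_n$ denote the average over the fold in use. We have
$$\langle u_0,Sy\rangle=\mathbb P_n\{(A_T\hat\Sigma^{-1}u_0)^\top y\}.\tag{4.10}$$
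The squared norms of the weights on the $y_i$ sum to $O(\|u_0\|^2/n)$. Hence $\xi=S\zeta$ is conditionally centered, and $\langle u_0,\xi\rangle$ is sub-Gaussian with variance proxy $O(\|u_0\|^2/n)$.

Put $u=v^*-v$, and suppose that $\|u\|_\infty\le n^{-c_1}$. By (4.5), (4.7) and (4.8),
$$S\{\phi(Y)-m_v\}=u+b+\xi,\qquad\|b\|_\infty\preceq\|u\|_\infty^2+r_n,\tag{4.11}$$
where $b$ depends on the fold only through its binned predictors.

*The iteration.* The map $\mathcal A$ is bounded for $\|\cdot\|_\infty$. Hölder continuity gives $\|\mathcal Av^*-v^*\|_\infty\lesssim e_n$. A block average is a linear functional of norm $O(n^{1/(4s+2)})$. The sub-Gaussian bound, applied to the block averages and to orthonormal coordinates of $(h,\Delta)$, gives $\|\mathcal A\xi\|_\infty\preceq e_n$ with probability tending to one. Thus one update changes the error $\|u\|_\infty$ to at most
$$CD^q(\|u\|_\infty^2+e_n)\le\tfrac12n^{-c_1/2}\|u\|_\infty+CD^qe_n.$$
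The error therefore stays below $n^{-c_1}$, and after Step 3 we have $\|u\|_\infty\preceq e_n$.

*The correction.* Condition further on the binned predictors in Step 4 and on the last fold. Then $u_a=u+b_a+\xi_a$ for $a=1,2$, where $\|b_a\|\preceq e_n^2+r_n\lesssim e_n$, and $\xi_1,\xi_2$ are independent. Let $\mathcal B$ be any conditionally fixed bilinear form with $|\mathcal B(u',u'')|\preceq\|u'\|\|u''\|$. Expand $\mathcal B(u_1,u_2)-\mathcal B(u,u)$. The terms without noise are $\preceq e_n^3+r_n$. The terms linear in the noise have standard deviation $\preceq e_nn^{-1/2}$. The remaining term satisfies
$$E\mathcal B(\xi_1,\xi_2)^2\preceq n^{-1}E\|\xi_2\|^2\lesssim k/n^2\le n^{-1-\eta/3}.$$
If $s\le1/4$, then $e_n^3\le n^{-2s}\le n^{-\kappa}$. If $s>1/4$, then $e_n^3$ is smaller than $n^{-1/2}$ by a power of $n$. Also $k^{-\kappa}\lesssim n^{-\kappa+2\eta/3}$. For large $\nu_0$, these margins absorb the powers of $D$, and
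$$\mathcal B(u_1,u_2)-\mathcal B(u,u)=O_P(\rho_n).\tag{4.12}$$

Taylor's formula to third order gives
$$u_3-u=S_3\zeta-S_3\{Q(u_1,u_2)-Q(u,u)\}+b_3,\qquad\|b_3\|_\infty\preceq e_n^3+r_n.$$
Let $u_0$ be conditionally fixed, with $\|u_0\|_\infty\lesssim1$. Then $\langle u_0,S_3\zeta\rangle=O_P(n^{-1/2})$, with no power of $D$. By (4.7), (4.8), (4.10) and the bound on bin masses,
$$|\langle u_0,S_3Q(u',u'')\rangle|\preceq\mathbb P_n(|u'|_T|u''|_T)\preceq\|u'\|\|u''\|.$$
So (4.12) applies to this form, and
$$\langle u_0,u_3-u\rangle=O_P(\rho_n).\tag{4.13}$$

*The standardization.* The entries of $\Delta$ are functionals of the type in (4.13). So is $u\mapsto\mathrm{cov}_n(g,\delta_j)$ for any bounded variable $g$, because the last fold also has bin masses $O(1/k)$ with probability tending to one. For the same reason, $\mathrm{cov}_n(\delta_j',\delta_j'')$ is a form of the type in (4.12). Using (4.4), we obtain
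$$\hat\sigma_j^2=\mathrm{cov}_n(f_j^*,f_j^*)+O_P(\rho_n)=\beta_j^2+O_P(\rho_n),\qquad\Delta_v+\Delta_3=\Delta^*+O_P(\rho_n).$$
Thus $\hat B=\mathrm{diag}(\beta_j)B^*+O_P(\rho_n)$. The matrix $\mathrm{diag}(\beta_j)B^*$ spans the target and has singular values bounded below. The theorem follows. ∎

**Proof of Corollary 2.1.** By (4.13),
$$\mathrm{cov}_n(g_j,f_{vj}+\delta_{3j})=\beta_j\mathrm{cov}(g_j,f_j^\flat)+O_P(\rho_n).$$
The difference $f_{0j}-f_j^\flat$ has mean zero in each bin, and both it and the oscillation of $g_j$ there are $O(k^{-s})$. Hence $\mathrm{cov}(g_j,f_j^\flat)=\mathrm{cov}(g_j,g_j)c_{0j}+O(k^{-2s})$, up to the sign fixed in Lemma 4.2. The result follows because $\hat\sigma_j=\beta_j+O_P(\rho_n)$ and $\rho_n\lesssim n^{-1/2}$. ∎

### 4.3 The lower bound

**Proof of Theorem 2.2.** Choose $B$ with orthonormal columns and nonzero rows, and a vector $a$ with no zero entry, such that $\sum_ja_jb_j=0$. A generic $B$ admits such an $a$. Let $\pi(u)=K^{-1}\mathbf 1+\Psi u$, where $\Psi$ has rank $d$ and columns summing to zero. Take $\Psi$ so small that all entries of $\pi(B^\top z)$ exceed $1/(2K)$ on $[-1,1]^p$.

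We let $X\in[0,1]^p$, and let $Y$ take one fixed value in each slice, with probabilities $\pi\{B^\top z(X)\}$ for coordinatewise functions $z_j$. This is a model of the form (1.1). Its subspace is spanned by $\mathrm{diag}(\sigma_j)B$, where $\sigma_j^2=\mathrm{var}\{z_j(X_j)\}$. The first diagonal entry of the projection on this subspace is
$$\vartheta=\frac{\sigma_1^2q}{1+\sigma_1^2q},\qquad q=b_1^\top\Big(\sum_{l\ne1}\sigma_l^2b_lb_l^\top\Big)^{-1}b_1>0.\tag{4.14}$$
It is unaffected by sign changes, so $\ell$ bounds the error in estimating $\vartheta$. It is smooth in the variances, with positive derivative in $\sigma_1^2$.

For the last assertion of the theorem, take $X$ uniform and $z_j(x)=x-1/2$, and compare with the model in which $z_1$ is multiplied by $1+n^{-1/2}$. The Kullback–Leibler divergence between the sample laws is bounded, while $\vartheta$ changes by order $n^{-1/2}$. The two-point bound gives the assertion.

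Now let $\kappa<1/2$. We construct two priors that separate $\vartheta$ but give asymptotically indistinguishable samples.

*The family.* Fix an integer $N>\max(1,1/\eta)$. In this proof, $k\asymp n^{1+\eta}$ is a multiple of three. Let $\omega$ be a nonzero Lipschitz function supported in $(0,1/2)$, with $\int\omega=0$. Put $\omega_k(x)=\omega(kx-\lfloor kx\rfloor)$ outside $[1/3,2/3]$, and $\omega_k=0$ on that interval.

Divide each coordinate into $k$ equal cells. Attach to each cell a vector
$$(w,\lambda,\alpha^{jc}:1\le j\le p,\ 1\le c\le N)\in[1/2,3/2]\times[-1,1]^{1+pN}.$$
In coordinate $l$, let $\lambda_l(x)$ and $\alpha_l^{jc}(x)$ be the values attached to the cell containing $x$. Let $w_l(x)$ equal $w$ on the first half of the cell and $2-w$ on the second. For $t\in\mathbb R^N$ with $\sum_c|t_c|\le1$, define
$$z_l(x)=x-1/2+k^{-s}\lambda_l(x)\omega_k(x),$$
$$W(x)=\prod_lw_l(x_l)+\rho k^{-\gamma}\chi(x)\sum_{c=1}^Nt_c\sum_{j=1}^pa_j\,\alpha_j^{jc}(x_j)\omega_k(x_j)\prod_{l\ne j}\alpha_l^{jc}(x_l)\omega_k(x_l)^2,\tag{4.15}$$
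where $\chi(x)=\mathrm{sign}(x_1-1/2)$ and $\rho\ge0$ is a small constant. The $(j,c)$ term integrates to zero in $x_j$, so $\int W=1$. We take $W$ as the density of $X$.

The ratio $W/\prod_lw_l$ is within $C\rho k^{-\gamma}$ of one and has Lipschitz constant $C\rho k^{1-\gamma}$. For small $\rho$ it therefore lies in $[1/2,3/2]$ and is $\gamma$-Hölder with bounded constant. The $l$-th marginal density is $w_l$ times an average of this ratio, and lies in $[1/4,3]$. The factors $w_l$ cancel in the copula density, which proves (C1).

The functions $z_l$ are uniformly $s$-Hölder and are linear on $[1/3,2/3]$. The link is affine and injective. After standardization as in Remark 2.1, (C2) and (C3) follow. For large $n$, all these laws thus belong to $\mathcal P_d$, with $L_0$ independent of $N$ and $\nu$.

*The priors.* The cell vectors are independent. Given a list of nonconstant monomials of degree at most $2N$, we can perturb the uniform law of a cell vector so that their expectations increase by a small fixed $\tau>0$, while all other moments of degree at most $2N$ stay unchanged. To do so, multiply the uniform density by one plus $\tau$ times the sum of the corresponding elements of the polynomial basis dual to the monomials.

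Case 1: $\kappa=2s$. Take $\rho=0$. The first prior is uniform. The second increases $E(w\lambda^2)$ by $\tau$ in the cells of coordinate 1.

Case 2: $\kappa=s+\gamma<2s$. Take $\rho>0$. Under both priors, in coordinate $l$, increase
$$E(\lambda\alpha^{lc})\quad\text{and}\quad E(\alpha^{jc}),\ j\ne l,\qquad1\le c\le N,\tag{4.16}$$
from zero to $\tau$. The priors use two vectors $t$ whose power sums $\sum_ct_c^r$ agree for $2\le r\le N$ and differ for $r=1$. These exist by the inverse function theorem, since the first $N$ power sums have a nonsingular Jacobian at any point with distinct coordinates.

*Equality of likelihoods.* Join two observations if they share a cell in some coordinate. Under every member of the family, a given tree on $N+1$ observations is present with probability at most $(3p/k)^N$. The probability that some connected component has more than $N$ observations is thus $O(n^{N+1}k^{-N})=o(1)$.

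The mixture likelihood $E\prod_iW(x_i)\pi_{y_i}\{B^\top z(x_i)\}$ factors over components. We show that the factor of a component with at most $N$ observations is the same under both priors. It involves only cell moments of degree at most $2N$.

In Case 1, an observation contributes $\lambda$ only from the first half of a cell, where it also contributes $w$. Only monomials $w^r\lambda^{r'}$ with $r'\le r$ occur, so $E(w\lambda^2)$ does not enter.

In Case 2, the factor is a symmetric polynomial in $t$ of degree at most $N$. We claim that no $t_c$ occurs to exactly the first power. In such a term, one observation $i$ contributes a $(j,c)$ term of (4.15), and no other observation contributes a term with that $c$. We may assume that $\omega_k(x_{il})\ne0$ for all $l$. There are two possibilities.

First, another observation may lie in one of the $p$ cells of observation $i$, at a point where $\omega_k\ne0$. Every monomial in the variables of that cell then contains $\alpha^{jc}$ exactly once, together with a factor $w$ or another $\alpha$. It is not listed in (4.16) and is odd in $\alpha^{jc}$, so its expectation is zero.

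Otherwise, the remaining observations depend on these $p$ cells only through a product of polynomials $q_l$ in their variables $w$. Since $\pi$ is affine, (4.16) leaves only the term of $\pi_{y_i}$ containing $\lambda_j$. Averaging over the $p$ cells gives
$$\rho k^{-s-\gamma}t_c\,\chi(x_i)\,\tau^p\Big\{\prod_lq_l(0)\omega_k(x_{il})^2\Big\}\,a_j(\Psi b_j)_{y_i},$$
multiplied by a factor that does not depend on $j$. The sum over $j$ vanishes because $\sum_ja_jb_j=0$. This proves the claim.

The polynomial is therefore a linear combination of sums $\sum t_{c_1}^{r_1}\cdots t_{c_m}^{r_m}$ over distinct indices, with every $r_i\ge2$ and $\sum_ir_i\le N$. By inclusion–exclusion, these are polynomials in the power sums of orders $2,\ldots,N$, and so agree under the two priors. In both cases, the total variation distance between the mixture laws of the sample tends to zero.

*Separation.* Let $I_{jr}=\int z_j^rW$ for $r=1,2$. Changing one cell vector changes $I_{jr}$ by $O(1/k)$. By the Efron–Stein inequality, $I_{jr}$ is within $O_P(k^{-1/2})$ of its prior mean.

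In Case 1, the only mean that differs between the priors is that of $I_{12}$, and it differs by $\tau k^{-2s}\int\omega_k^2$. In Case 2, (4.16) shows that the part of $EI_{jr}$ depending on $t$ is
$$r\rho k^{-s-\gamma}\tau^pa_j\Big(\sum_ct_c\Big)\int\chi(x)(x_j-1/2)^{r-1}\prod_l\omega_k(x_l)^2dx.$$
The integral is zero unless $(j,r)=(1,2)$, and in that case it is bounded away from zero.

In either case, $(\sigma_1^2,\ldots,\sigma_p^2)$ concentrates at rate $k^{-1/2}$ around two vectors that differ only in their first entry, by an amount of order $k^{-\kappa}$. These vectors stay in a compact subset of $(0,\infty)^p$. Since $\kappa<1/2$, (4.14) shows that $\vartheta$ is within $o_P(k^{-\kappa})$ of two values whose distance is of order $k^{-\kappa}$.

Finally, $n^{-\kappa-\eta}=o(k^{-\kappa})$. Given any estimator, test between the priors by choosing the value nearer to the first diagonal entry of $P(\hat B)$. Outside events of probability $o(1)$, this test is correct whenever $\ell<n^{-\kappa-\eta}$. Its two error probabilities sum to at least $1-o(1)$, because the total variation distance tends to zero. This proves the theorem. ∎
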